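\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Staircase Law for Contractive Symbolic Models]{A Staircase Law for Contractive Symbolic Models\\ of Fully Actuated Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A robust controller obtained from a contractive symbolic model meets its specification up to an offset. For a stable plant in $\R^n$ with sampling period $\tau$, a uniform grid uses about $(\tau\rho)^{-n}$ states to reach the offset $\rho$. We determine the least possible number of states for stable linear plants with an invertible input matrix and a finite grid of inputs, among all models that follow the plant under every input sequence. For each integer $k\ge2$, small $\tau$ and $\tau^k\le\rho\le\tau^{k-1}$, it has order $\max\{\tau^{-kn},\rho^{-n(1+1/k)}\}$. For small $\rho\ge\tau$ it has order $\max\{\tau^{-n}\rho^{-n/(n+1)},\rho^{-2n}\}$. Thus, for $\rho=\tau^a$ with $a>0$, the grid has optimal order exactly when $a$ is an integer. Each integer is followed by a plateau, on which a polynomial gain in accuracy costs only a constant factor in size. We also find when a product of optimal scalar models is optimal.
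\end{abstract}
\maketitle

\section{Introduction}

A symbolic model replaces a physical plant by a finite automaton on which controllers can be computed. Rungger and Tabuada~\cite{RT} showed that the model of a contractive plant may ignore continuous disturbances, and that the refined controller is nevertheless practically input-output dynamically stable. Their robustness inequality contains a constant offset $\kappa/(1-\beta)$, where $\kappa$ is the rounding error of the model and $\beta$ is the contraction rate of the plant. For a sampled plant, $1-\beta$ is proportional to the sampling period $\tau$. An offset $\rho$ therefore calls for a grid of about $(\tau\rho)^{-n}$ states.

In this paper we find how far this relation between size and offset can be improved. We consider stable linear plants with an invertible input matrix and finitely many inputs on a lattice. The mobile robot of~\cite{RT}, with its quantized inputs, is of this type. The models may have arbitrary states and transitions. We require only that they accept every input and stay close to the plant when both receive the same inputs.

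The answer is a staircase. With $O(\tau^{-2n})$ states the grid has an offset of order $\tau$, and every model with that offset needs this many states. Yet $O(\tau^{-2n})$ states already suffice for the offset $\tau^{4/3}$. Beyond that point the optimal size grows faster than the size of the grid, and the two meet again at $\rho=\tau^2$. The pattern repeats between any two consecutive powers of $\tau$.

We make four contributions for this class of plants and models: 1) we construct models that are polynomially smaller than the grid and keep its disturbance gain and decay rate; 2) we prove matching lower bounds; 3) we show that composing optimal scalar models of decoupled axes, as in~\cite[Section~6]{RT}, has optimal order for $\rho=\tau^a$ exactly when $a\ge2/3$; 4) we obtain a $K$-state predictor for binary sequences whose square-loss regret $O(K^{-4/5})$ matches the lower bound of Meron and Feder~\cite{MF}.

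All estimates concern small $\tau$ and $\rho$, and their constants depend on the step of the staircase. We do not treat underactuated plants, mode-dependent system matrices such as those of the boost converter in~\cite{RT}, or refinements that alter the input by state feedback.

\subsection{Related work}

Grid models of incrementally stable systems go back to~\cite{PGT,GPT}. Multiscale grids~\cite{GGM} and models whose states are input words~\cite{ZAG} can be smaller in particular cases, and~\cite{Gir} reduces the size of the resulting controllers. These works give constructions, without lower bounds over all finite models. Delimpaltadakis and Gleizer~\cite{DG} derive lower bounds from rate-distortion theory. They consider autonomous systems and average distortion over a finite horizon, whereas our bounds come from errors that the inputs force to accumulate.

The closest quantitative results known to us concern prediction. Meron and Feder~\cite{MF} bound the optimal square-loss regret of deterministic $K$-state predictors of binary sequences between the orders $K^{-4/5}$ and $K^{-2/3}$. Their predictor is a grid model of an exponential average, and their lower bound is a precedent for the scalar case of Theorem~\ref{t:drift}. For real-valued sequences the order $K^{-2/3}$ is optimal~\cite{DF}. We are not aware of an earlier matching construction for binary sequences.

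Our proofs borrow four classical devices: Ruzsa's covering argument~\cite{Ruz}, Prouhet's sign pattern~\cite{Pro}, the one-sided maximal inequality~\cite{Rie}, and penalized maximization as in Ekeland's principle~\cite{Eke}. We prove each in the form needed.

\section{Preliminaries}

We write $|x|$ for the maximum norm and $|x|_1$ for the $1$-norm. Fix a dimension $n\ge1$, a norm $\|\cdot\|$ on $\R^n$, numbers $\alpha,\Lambda>0$, and a finite set $U$ with $\{0,1\}^n\subseteq U\subseteq\Z^n$. The \emph{plant} is
\begin{equation}\label{e:plant}
x^+=Mx+\tau u+w,\qquad M=I+\tau A,\qquad u\in U,\quad w\in\R^n,
\end{equation}
where $w$ is a disturbance and
\[
\|A\|\le\Lambda,\qquad \|M\|\le\beta:=1-\alpha\tau .
\]
The second inequality implies $\|A^{-1}\|\le1/\alpha$. Put $f_u(x):=Mx+\tau u$, and let $f_v$ be the composition of these maps along an input word $v$. The set of initial states is
\[
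\Omega:=\{x\mid \alpha\|x\|\le\max_{u\in U}\|u\|\}.
\]
Both $\Omega$ and $2\Omega$ are invariant under every $f_u$. Moreover, $-Ax\in[0,1]^n$ implies $x\in\Omega$.

Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the fixed data and on an integer $k\ge1$. They do not depend on $\tau$, $\rho$, $A$ or the model. A quantity is \emph{small} if it is below a suitable positive constant.

For $t\in\Z$ the coefficients $\binom ti$ are integers of modulus at most $|t|^i$. Hence, if $\Lambda\tau|t|\le1/2$ and $1\le j\le k+1$, the binomial series gives
\begin{equation}\label{e:binom}
M^t=\sum_{i<j}\binom ti(\tau A)^i+O\big((\tau|t|)^j\big).
\end{equation}
In particular,
\begin{equation}\label{e:first}
M^t=I+O(\tau|t|),\qquad M^t-I=t\tau A\big(I+O(\tau|t|)\big).
\end{equation}

\begin{remark}
Exact sampling of $\dot x=Fx+Bu$, with $F$ Hurwitz and $B$ invertible, is included. Let $G_\tau:=\tau^{-1}\int_0^\tau e^{sF}ds$, which tends to $I$ as $\tau\to0$. In the coordinates $(G_\tau B)^{-1}x$ the sampled system is~\eqref{e:plant} with $M=e^{\tau B^{-1}FB}$. A quadratic Lyapunov function supplies the norm.
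\end{remark}

\section{The Offset of a Symbolic Model}

\begin{definition}\label{d:model}
A \emph{model} consists of a finite set $Q$, nonempty successor sets $\hat r(q,u)\subseteq Q$ for all $q\in Q$ and $u\in U$, and maps $\iota:\Omega\to Q$ and $H:Q\to\R^n$. It has \emph{offset} $\rho$ if
\[
\|x_t-H(q_t)\|\le\rho\quad\text{for all }t\ge0
\]
whenever $x_0\in\Omega$, $q_0=\iota(x_0)$, $x_{t+1}=f_{u_t}(x_t)$ and $q_{t+1}\in\hat r(q_t,u_t)$. The least number of states of a model with offset $\rho$ is denoted by $N(\tau,\rho)$.
\end{definition}

This is approximate bisimilarity with matching inputs, as in~\cite{GPT}. It is also what a model needs if it is to be composed with arbitrary cyber components. Indeed, if the inequality fails, take a finite reference system that prescribes the offending input word and the resulting plant trajectory. The plant follows this reference exactly, while a run of the model deviates from it by more than $\rho$.

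Let $K_q$ be the closure of the set of states $x_t$ that occur together with $q_t=q$ in Definition~\ref{d:model}. We discard the states with empty $K_q$. Then
\begin{equation}\label{e:K}
K_q\subseteq\{x\mid\|x-H(q)\|\le\rho\},\qquad f_u(K_q)\subseteq K_{q'}\quad\text{for }q'\in\hat r(q,u).
\end{equation}

\begin{lemma}\label{l:relation}
For a model with offset $\rho$, let $R_X(\varepsilon)$ be the set of pairs $(q,x)$ such that $x$ is within $\|\cdot\|$-distance $\varepsilon$ of $K_q$. If $(q,x)\in R_X(\varepsilon)$, then $\|x-H(q)\|\le\rho+\varepsilon$ and
\[
(q',f_u(x)+w)\in R_X(\beta\varepsilon+\|w\|)\quad\text{for all }u,\ w\text{ and }q'\in\hat r(q,u).
\]
\end{lemma}
\begin{proof}
Apply~\eqref{e:K} and $\|M\|\le\beta$ to a point of $K_q$ nearest to $x$.
\end{proof}

In the terminology of~\cite{RT}, this relation with equal control inputs is a $(0,\beta,1)$-acASR, that is, an approximate contractive alternating simulation relation. In the presence of disturbances it gives
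\[
\|x_t-H(q_t)\|\le\rho+\sum_{s<t}\beta^{t-1-s}\|w_s\|.
\]
So every model has the disturbance gain and decay rate of the grid, and $\rho$ takes the place of $\kappa/(1-\beta)$.

\begin{example}
Rounding to the nearest point of a grid of mesh $\eta\le\tau$ gives a model with about $\eta^{-n}$ states and offset $O(\eta/\tau)$. This estimate is sharp. Under $u=0$, a grid point with $\tau|Ax|<\eta/2$ never moves, while the plant converges to the origin. Hence the grid needs order $(\tau\rho)^{-n}$ states.
\end{example}

Our main theorem compares the grid with all other models.

\begin{theorem}\label{t:main}
Let $k\ge1$. For the plant~\eqref{e:plant} and all small $\tau,\rho$ with $\tau^k\le\rho\le\tau^{k-1}$,
\[
N(\tau,\rho)\asymp
\begin{cases}
\max\{\tau^{-n}\rho^{-n/(n+1)},\ \rho^{-2n}\},&k=1,\\[2pt]
\max\{\tau^{-kn},\ \rho^{-n(1+1/k)}\},&k\ge2.
\end{cases}
\]
\end{theorem}

The proof occupies the next two sections. Substituting $\rho=\tau^a$ gives the staircase.

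\begin{corollary}\label{c:stairs}
For fixed $a>0$ and $\tau\to0$ we have $N(\tau,\tau^a)\asymp\tau^{-n\varphi_n(a)}$, where
\[
\varphi_n(a)=
\begin{cases}
\max\{1+\frac a{n+1},\ 2a\},&a\le1,\\[2pt]
\max\{\lceil a\rceil,\ a+\frac a{\lceil a\rceil}\},&a>1.
\end{cases}
\]
This equals the value $1+a$ of the grid if and only if $a$ is an integer. For each $k\ge2$, the function $\varphi_n$ is constant on $[k-1,\,k^2/(k+1)]$.
\end{corollary}

\section{Model Construction}\label{s:upper}

Over a short time, the effect of the inputs is almost determined by their first $k$ iterated sums. These are integers, so a model can update them exactly and round only occasionally. The difficulty is that storing the sums and a clock multiplies the number of states. We avoid this cost by arranging that different stored values mostly represent different points of $\R^n$.

Under the assumptions of Theorem~\ref{t:main}, put
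\[
L_*:=
\begin{cases}
\min\{\rho^{-n/(n+1)},\ \rho/\tau\},&k=1,\\
\min\{\tau^{k-1}/\rho,\ \rho^{1/k}/\tau\},&k\ge2,
\end{cases}
\qquad L:=\lfloor L_*\rfloor\ge1,\qquad \delta:=\tau\rho L.
\]
The right-hand side in Theorem~\ref{t:main} is $(\tau\rho L_*)^{-n}\asymp\delta^{-n}$. The definitions give
\begin{equation}\label{e:scales}
\tau L\le\rho^{1/k},\qquad(\tau L)^{k+1}\le\delta\le\tau^k,\qquad \tau L^{k+1}\le1.
\end{equation}
In particular, $\tau L$ is small.

\subsection{Anchors}

For $m=(m_0,\dots,m_{k-1})\in(\Z^n)^k$ and $c\ge1$ define
\begin{gather*}
\Phi(m):=\sum_{s=0}^{k-1}\tau^{s+1}A^sm_s,\qquad
\Gamma_c:=\{m\mid |m_s|\le cL^{s+1}\text{ for all }s\},\\
E_c:=\{\Phi(m)+e\mid m\in\Gamma_c,\ \|e\|\le c\delta\}.
\end{gather*}
The sets $E_c$ are symmetric and satisfy $E_c+E_{c'}\subseteq E_{c+c'}$. For constant $c$ we have $\#\Gamma_c\asymp D:=L^{nk(k+1)/2}$. The following estimates are proved in the appendix.

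\begin{lemma}\label{l:E}
There is a constant $C_1$ such that:
\begin{enumerate}
\item $M^tE_2+E_1\subseteq E_{C_1}$ for $|t|\le2L$;
\item $\vol E_1\gtrsim D\delta^n$;
\item $\vol\{x\in3\Omega\mid M^tx-x\in E_{C_1}\}\lesssim1/L$ for $1\le|t|\le2L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:anchors}
There is a set $Z\subseteq2\Omega$ of \emph{anchors} with $\#Z\cdot LD\lesssim\delta^{-n}$ such that every $x\in2\Omega$ lies in $M^tz+E_{C_1}$ for some $z\in Z$ and $|t|\le2L$.
\end{lemma}
\begin{proof}
For $z\in2\Omega$ let $P(z):=\bigcup_{|t|\le L}(M^tz+E_1)$. This set contains a ball of radius $\delta$ and lies in $3\Omega$. So there is a finite set $Z\subseteq2\Omega$ that is maximal among those for which the sets $P(z)$ are disjoint.

For $x\in2\Omega$, maximality gives $M^{t'}x+e'=M^tz+e$ with $z\in Z$, $|t|,|t'|\le L$ and $e,e'\in E_1$. By Lemma~\ref{l:E}(1),
\[
x=M^{t-t'}z+M^{-t'}(e-e')\in M^{t-t'}z+E_{C_1}.
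\]

To count the anchors, let $\mu(x)$ be the number of integers $|t|\le2L$ with $M^tx-x\in E_{C_1}$. A point $x$ lies in at most one $P(z)$ with $z\in Z$. If $x=M^tz+e=M^{t'}z+e'$ with $e,e'\in E_1$ and $|t|,|t'|\le L$, then
\[
M^{t'-t}x-x=M^{t'-t}e-e'\in E_{C_1}.
\]
Thus $x\in M^tz+E_1$ holds for at most $\mu(x)$ pairs $(z,t)$ with $z\in Z$ and $|t|\le L$. Integration and Lemma~\ref{l:E}(3) give
\[
\#Z\,(2L+1)\vol E_1\le\int_{3\Omega}\mu(x)\,dx\lesssim1.
\]
Now use Lemma~\ref{l:E}(2).
\end{proof}

\subsection{The symbolic model}

\begin{theorem}\label{t:upper}
Under the assumptions of Theorem~\ref{t:main}, there is a deterministic model with $O(\delta^{-n})$ states and offset $O(\rho)$.
\end{theorem}
\begin{proof}
States are triples $(z,t,m)$ with $z\in Z$, and
\[
H(z,t,m):=M^tz+\Phi(m).
\]
Call a triple \emph{fresh} if $|t|\le2L$ and $m\in\Gamma_{C_1}$. By Lemma~\ref{l:anchors}, each $x\in2\Omega$ has a fresh triple $\iota(x)$ with $\|H(\iota(x))-x\|\le C_1\delta$. Outside $2\Omega$, let $\iota(x)$ be any fresh triple.

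If $t<3L$, the successor of $q=(z,t,m)$ under $u$ is $(z,t+1,m^+)$, where
\[
m_0^+=m_0+u,\qquad m_s^+=m_s+m_{s-1}\quad(1\le s<k).
\]
If $t=3L$, the successor is $\iota(f_u(H(q)))$, and we call the transition a \emph{reset}. An \emph{epoch} starts in a fresh triple and ends with the next reset. It has between $L+1$ and $5L+1$ transitions. Induction on $s$ shows that $|m_s|\lesssim L^{s+1}$ throughout an epoch. Hence the number of reachable states is $O(\#Z\cdot LD)=O(\delta^{-n})$.

For a transition from $q$ to $q'$ under $u$, put $d:=H(q')-f_u(H(q))$. If it is not a reset, then
\[
d=-\tau^{k+1}A^km_{k-1},\qquad\|d\|\lesssim\tau^{k+1}L^k\le\delta/L.
\]
If it is a reset and $H(q)\in2\Omega$, then $\|d\|\le C_1\delta$. Along a run, the error $e_i:=H(q_i)-x_i$ satisfies $e_{i+1}=Me_i+d_i$. As long as the earlier outputs lie in $2\Omega$, we therefore have
\[
\|e_i\|\lesssim\delta+\frac{\delta/L}{1-\beta}+\frac{\delta}{1-\beta^L}\lesssim\frac{\delta}{\tau L}=\rho.
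\]
Since $x_i\in\Omega$ and $\rho$ is small, $H(q_i)$ also lies in $2\Omega$. The bound follows for all $i$ by induction.
\end{proof}

\section{Lower Bounds}

The construction rounds rarely and by large amounts. This leads to the question of the present section:
\begin{center}
\emph{How much rounding can an arbitrary model afford?}
\end{center}
Fix a model with offset $\rho$, and keep one successor for each state and input. Property~\eqref{e:K} remains valid.

\subsection{A budget for rounding}

The output $H$ may jump by order $\rho$ in every step, so we use other coordinates. Let $p(q)$ and $\bar p(q)$ be the coordinatewise minimum and maximum of $K_q$. If $q'$ is the successor of $q$ under $u$, put
\[
V(q):=|\bar p(q)-p(q)|_1,\qquad \Delta(q,u):=|p(q')-f_u(p(q))|_1.
\]

\begin{lemma}\label{l:budget}
There is a constant $C_2$ such that $0\le V\le C_2\rho$ and
\[
\Delta(q,u)\le V(q')-V(q)+C_2\tau\rho.
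\]
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{e:K}. Write $p,\bar p,p',\bar p'$ for the four corners and $g:=f_u(p)$. For $x\in K_q$,
\[
f_u(x)=g+(x-p)+\tau A(x-p),
\]
and the last term has maximum norm at most some $e=O(\tau\rho)$. By~\eqref{e:K}, $p_i'\le g_i+e$ and $\bar p_i'\ge g_i+\bar p_i-p_i-e$. Consequently,
\[
|p_i'-g_i|\le(g_i+e-p_i')+e\le(\bar p_i'-p_i')-(\bar p_i-p_i)+3e.
\]
Sum over $i$.
\end{proof}

Along a run, write $\Delta_t:=\Delta(q_t,u_t)$. Since $\|M\|\le1$,
\begin{equation}\label{e:shadow}
\|p(q_T)-f_{u_s\cdots u_{T-1}}(p(q_s))\|\lesssim\sum_{t=s}^{T-1}\Delta_t .
\end{equation}
Call the time $T$ \emph{calm} if this sum is at most $8C_2\tau\rho(T-s)$ for every $0\le s<T$. The next lemma is proved in the appendix.

\begin{lemma}\label{l:calm}
For every initial state and every random input sequence, there are arbitrarily large deterministic times $T$ that are calm with probability at least $1/2$.
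\end{lemma}

\subsection{Inputs that almost cancel}

\begin{theorem}\label{t:prouhet}
Let $k\ge1$. If $\rho$ is small and $\tau^k\le\rho$, then $N(\tau,\rho)\gtrsim\rho^{-n(1+1/k)}$.
\end{theorem}

We encode the digits of a number in input patterns of different lengths, and recover all of them from the state at a calm time. All patterns run simultaneously and forever, so any sufficiently late calm time will do. The radices grow, which keeps the total loss from separating the digits bounded.

\begin{proof}
\emph{Scales.} Let $B\ge1$ be a constant chosen below, and let $\ell:=\lceil B\rho^{1/k}/\tau\rceil$. Then $B\rho^{1/k}\le\tau\ell\le2B\rho^{1/k}$. For $j\ge1$ put
\begin{gather*}
\ell_j:=2^{j^2+j}\ell,\qquad s_j:=2^{k(k-1)/2}\,2^{-j-1}(\tau\ell_j)^{k+1},\\
b_j:=s_{j+1}/s_j=2^{(2j+2)(k+1)-1},\qquad L_j:=2^kb_j\ell_j .
\end{gather*}
We have
\[
b_j\,\tau\rho L_j/s_j\le2^{O(j)}\rho\,(\tau\ell_j)^{-k}\le2^{O(j)-kj^2}B^{-k},
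\]
where the constants do not depend on $B$. Given a small constant $\epsilon$, we can thus fix $B$ so that
\begin{equation}\label{e:round}
\tau\rho L_j\le\epsilon s_j/b_j\qquad(j\ge1).
\end{equation}
Now $s_1\asymp\rho^{1+1/k}$. Let $J\ge1$ be the least index with $s_{J+1}\ge\rho^{1/(2k)}$. For small $\rho$ we have $s_J<\rho^{1/(2k)}$ and $J=O(\sqrt{\log(1/\rho)})$. Hence $b_J\tau L_J\le2^{O(J)}s_J^{1/(k+1)}$ tends to zero with $\rho$, and we may assume
\begin{equation}\label{e:linear}
\tau L_j\le\epsilon/b_j\qquad(1\le j\le J).
\end{equation}
For level $J+1$ we replace the block length by $L_{J+1}:=2\lfloor c_0/\tau\rfloor$, with a small constant $c_0$. For small $\rho$, we have $L_{j+1}\ge2L_j$ for all $j\le J$.

\emph{The inputs.} Level $j\le J$ owns the times $t\equiv2^j\pmod{2^{j+1}}$, and level $J+1$ owns the odd times. These sets are disjoint. At all other times the input is zero. Each level $j$ divides time into consecutive \emph{blocks} of length $L_j$. Every block carries an independent, uniformly distributed message, which determines the inputs at the times that its level owns within it.

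For $j\le J$, the message is a vector $d\in\{0,\dots,b_j-3\}^n$. Split the block into $b_j$ \emph{segments} of length $2^k\ell_j$. Give segment $i\in\{1,\dots,b_j\}$ the vector $g\in\{0,1\}^n$ with $g_\nu=1$ exactly when $i\le d_\nu$. Split the segment into $2^k$ \emph{pieces} of length $\ell_j$, numbered from $0$ backwards in time. A piece uses the input $g$ if the binary digit sum of its number is even, and $(1,\dots,1)-g$ otherwise. All pieces contain $\ell_j/2^{j+1}$ owned times, in the same positions.

For level $J+1$, let $\ell':=\lceil B's_{J+1}/\tau\rceil$, with a constant $B'$ chosen below, and $b':=\lfloor L_{J+1}/(2\ell')\rfloor$. The message is a vector $d\in\{0,\dots,b'\}^n$. Coordinate $\nu$ of the input is $1$ at the first $d_\nu\ell'$ odd times of the block and $0$ at the other odd times. Since $s_{J+1}\ge\tau$, we have $b'+1\gtrsim1/s_{J+1}$.

\emph{One block from each level.} Fix an initial state, and take $T\ge4L_{J+1}$ from Lemma~\ref{l:calm}. Select the last block of level $1$ that is complete at time $T$. Inductively, select the last block of level $j+1$ that is complete when the selected block of level $j$ starts. The selected block of level $j$ starts at a time $t_j$ with
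\[
T-t_j\le2(L_1+\dots+L_j)\le4L_j.
\]
By averaging, we can fix all other messages so that $T$ is calm for at least half of the tuples of selected messages. We claim that these tuples lead to distinct states at time $T$.

\emph{The effect of a message.} Changing inputs from $u_t$ to $u_t'$ changes the undisturbed plant state at time $T$ by $\tau\sum_tM^{T-1-t}(u_t'-u_t)$. Let $D_j$ be the change caused by replacing the selected message $d$ of level $j$ by $d'$.

For $j\le J$, the vector $g$ of a segment of the selected block enters the state at time $T$ with the coefficient
\[
\tau\Big(\sum_tM^{T-1-t}\Big)\prod_{i=0}^{k-1}\big(I-M^{2^i\ell_j}\big)=s_j(-A)^k\big(I+O(\tau L_j)\big).
\]
Here $t$ runs over the owned times of the last piece. Expanding the product gives the signs of the pieces, and the equality follows from~\eqref{e:first}. We sum over the segments and use the norm $|x|_*:=|A^{-k}x|$, which is uniformly equivalent to $\|x\|$. By~\eqref{e:linear}, for small $\epsilon$,
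\[
\big||D_j|_*-s_j|d'-d|\big|\le\frac{s_j|d'-d|}{3b_j}.
\]
It follows that, for $j\le J$,
\begin{equation}\label{e:digits}
|D_j|_*\le s_{j+1}-2s_j,\qquad\text{and}\qquad |D_j|_*\ge s_j\Big(1-\frac1{3b_j}\Big)\ \text{ if }d'\ne d.
\end{equation}
For $2\le j\le J+1$, the first inequality telescopes to $\sum_{i<j}|D_i|_*\le s_j-s_{j-1}$. Since $b_{j-1}\le b_j$, we get
\begin{equation}\label{e:lowdigits}
\sum_{i<j}|D_i|_*\le s_j\Big(1-\frac1{b_j}\Big)\qquad(1\le j\le J+1).
\end{equation}
At the top level, \eqref{e:first} gives $D_{J+1}=\tau\ell'\big(d'-d+O(c_0|d'-d|)\big)$. We take $c_0$ small and $B'$ large, so that $|D_{J+1}|_*\ge2s_{J+1}$ if $d'\ne d$. These two choices do not depend on $\epsilon$ or $B$.

\emph{Decoding.} Take two distinct tuples for which $T$ is calm, with final states $q_T$ and $q_T'$. Let $j$ be the highest level at which they differ. Their inputs agree before $t_j$, so their states agree at $t_j$. By~\eqref{e:shadow} and calmness,
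\[
p(q_T')-p(q_T)=\sum_{i\le j}D_i+O(\tau\rho L_j).
\]
If $j\le J$ and $\epsilon$ is small, \eqref{e:round} bounds the $|\cdot|_*$-norm of the error by $s_j/(3b_j)$. Then \eqref{e:digits} and~\eqref{e:lowdigits} give $|p(q_T')-p(q_T)|_*\ge s_j/(3b_j)>0$. If $j=J+1$, this norm is at least $s_{J+1}-O(\rho)$, which is positive because $s_{J+1}\ge\rho^{1/2}$. This proves the claim.

Finally, $\prod_{j\ge1}(1-2/b_j)$ is a positive constant, so
\[
\#Q\ge\tfrac12(b'+1)^n\prod_{j\le J}(b_j-2)^n\gtrsim s_{J+1}^{-n}\Big(\frac{s_{J+1}}{s_1}\Big)^n\asymp\rho^{-n(1+1/k)}.\qedhere
\]
\end{proof}

\subsection{The effect of the drift}

For larger offsets there is a second obstruction. At most points $y$, the drift $Ay$ is far from all rational vectors with small denominator. The model must then distinguish words of different lengths.

\begin{theorem}\label{t:drift}
If $\rho$ is small and $\tau\le\rho^{(2n+1)/(n+1)}$, then $N(\tau,\rho)\gtrsim\tau^{-n}\rho^{-n/(n+1)}$.
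\end{theorem}
\begin{proof}
Let $G:=\{y\mid -Ay\in[3/8,5/8]^n\}\subseteq\Omega$. Fix a large constant $P>4C_2$, and let $\rho$ be so small that $P\rho\le1$. For $y\in G$, choose a state $q$ that maximizes
\[
V(q)-P\rho\,|p(q)-y|,
\]
and put $z:=p(q)$. The value at $\iota(y)$ is nonnegative, because $y\in K_{\iota(y)}$. Hence $|z-y|\le C_2/P$, and for large $P$ we have $-Az\in[1/4,3/4]^n$.

We first show that $|z-y|\le\tau$. An input in $\{0,1\}^n$ can move each coordinate of $z$ in either direction, by an amount between $\tau/4$ and $3\tau/4$. If $|z-y|>\tau$, some input $u$ therefore gives $|f_u(z)-y|\le|z-y|-\tau/4$. Lemma~\ref{l:budget} and maximality yield the contradiction
\[
\Delta(q,u)\le P\rho\big(\Delta(q,u)-\tau/4\big)+C_2\tau\rho<\Delta(q,u).
\]

Next, apply a word $v=u_0\cdots u_{t-1}$ at $q$, and put $\Sigma:=\sum_{s<t}\Delta_s$. We have $\|f_v(z)-z\|\lesssim\tau t$. By Lemma~\ref{l:budget}, maximality and~\eqref{e:shadow},
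\[
\Sigma\le P\rho\,|p(q_t)-z|+C_2\tau\rho t\lesssim\rho(\Sigma+\tau t).
\]
As $\rho$ is small, $\Sigma\lesssim\tau\rho t$.

Let $T:=\lfloor c\rho^{-n/(n+1)}\rfloor$, with a constant $c\le1$ chosen below. Then $\tau T\le\rho$. For $t\le T$, the plant trajectory from $z$ stays within $O(\tau T)$ of $y$. Summing its increments and using~\eqref{e:shadow}, we obtain
\begin{equation}\label{e:count}
\Big|p(q_t)-z-\tau\Big(tAy+\sum_{s<t}u_s\Big)\Big|\le C_3\tau\rho T,
\end{equation}
where $C_3$ does not depend on $c$.

Put $\eta:=3C_3\rho T$. Call $y\in G$ \emph{good} if $tAy$ has maximum-norm distance at least $\eta$ from $\Z^n$ for all $1\le t\le T$. For each $t$, the values $-Ay\in[0,1]^n$ that violate this have volume at most $(2\eta)^n$. Choose $c$ so small that $\eta\le1$ and
\[
T(2\eta)^n\le(6C_3)^nc^{n+1}\le4^{-n}/2.
\]
Then the good points fill at least half of $G$, and so have volume $\gtrsim1$.

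Every pair $(t,m)$ with $0\le t\le T$ and $m\in\{0,\dots,t\}^n$ is the length and the sum of some input word. For good $y$, the vectors $tAy+m$ are $\eta$-separated. By~\eqref{e:count}, different pairs lead to different states. Thus $\gtrsim T^{n+1}$ states have their corner $p$ within $O(\tau T)$ of $y$. Integrating over the good points gives $\#Q\,(\tau T)^n\gtrsim T^{n+1}$, which is the assertion.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For the upper bound, apply Theorem~\ref{t:upper} with $\rho/C$ in place of $\rho$, where $C\ge1$ exceeds its offset constants for both $k$ and $k+1$. For small $\tau$, the number $\rho/C$ lies in one of these two ranges. Across both ranges the claimed bound is a continuous, piecewise power function of $\rho$, so it changes only by a constant factor.

Theorem~\ref{t:prouhet} gives the second term of each maximum as a lower bound. For $k\ge2$, monotonicity and Theorem~\ref{t:prouhet} with $k-1$ give the first term:
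\[
N(\tau,\rho)\ge N(\tau,\tau^{k-1})\gtrsim\tau^{-kn}.
\]
For $k=1$, the first term is the larger one exactly when $\tau\le\rho^{(2n+1)/(n+1)}$, and then Theorem~\ref{t:drift} applies.
\end{proof}

\section{The Cost of Composition}

The compositional scheme of~\cite[Section~6]{RT} abstracts components separately and takes the Cartesian product of their state sets. Consider $n$ decoupled axes
\begin{equation}\label{e:axes}
x_i^+=(1-\tau)x_i+\tau u_i+w_i,\qquad u_i\in U_1,
\end{equation}
with a finite set $\{0,1\}\subseteq U_1\subseteq\Z$ and the maximum norm. Write $N_n$ for the optimal size. The smallest Cartesian product of scalar models with the same offset has $N_1^n$ states.

\begin{corollary}\label{c:comp}
Let $n\ge2$, $a>0$ and $\rho=\tau^a$. The ratio $N_1^n/N_n$ stays bounded as $\tau\to0$ if and only if $a\ge2/3$. For $a\le(n+1)/(2n+1)$,
\[
N_1^n\asymp\tau^{-n}\rho^{-n/2},\qquad N_n\asymp\tau^{-n}\rho^{-n/(n+1)}.
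\]
\end{corollary}
\begin{proof}
By Corollary~\ref{c:stairs}, $\varphi_1(a)=\varphi_n(a)$ for $a\ge2/3$. For $a<2/3$, the value $\varphi_1(a)=1+a/2$ exceeds both terms of $\varphi_n(a)$. The first of those terms is the larger one when $a\le(n+1)/(2n+1)$.
\end{proof}

In the latter range, the exponent of $1/\rho$ grows linearly with $n$ for the product, but stays below one for the optimal model. The axes do not interact, yet the model of Section~\ref{s:upper} lets them share one clock.

\section{Two Examples}

{\bf The mobile robot.}
After a change of units, the robot of~\cite[Section~7]{RT} with its quantized inputs is~\eqref{e:axes} with $n=2$ and $\tau=0.2$. A packet dropout forces the input $0\in U$, so our models also follow the robot through dropouts. If the input set is kept and $\tau\to0$, the numbers of states have the following orders.
\[
\begin{array}{l|ccccc}
\text{offset}&\tau^{1/2}&\tau&\tau^{4/3}&\tau^2&\tau^{9/4}\\ \hline
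\text{uniform grid}&\tau^{-3}&\tau^{-4}&\tau^{-14/3}&\tau^{-6}&\tau^{-13/2}\\
\text{best product}&\tau^{-5/2}&\tau^{-4}&\tau^{-4}&\tau^{-6}&\tau^{-6}\\
\text{best model}&\tau^{-7/3}&\tau^{-4}&\tau^{-4}&\tau^{-6}&\tau^{-6}
\end{array}
\]

{\bf A finite-state predictor.}
A deterministic automaton reads bits $u_t$ and, before each bit, outputs a number $h_t$ that depends only on its state. Its \emph{regret} is
\[
\sup_u\ \limsup_{T\to\infty}\frac1T\Big(\sum_{t<T}(h_t-u_t)^2-\min_{\theta\in[0,1]}\sum_{t<T}(\theta-u_t)^2\Big).
\]
Meron and Feder~\cite{MF} proved that $K$ states force a regret of order at least $K^{-4/5}$.

\begin{corollary}
There are deterministic predictors with at most $K$ states and regret $O(K^{-4/5})$.
\end{corollary}
\begin{proof}
Use the model of Theorem~\ref{t:upper} with $n=k=1$, $A=-1$, $U=\{0,1\}$ and $\rho=\tau^{1/2}$. It has $O(\tau^{-5/4})$ states. Its outputs $h_t:=H(q_t)$ are bounded and satisfy $h_{t+1}=h_t+\tau(u_t-h_t)+d_t$ with $|d_t|\lesssim\delta\le\tau$. For $\theta\in[0,1]$ and $y_t:=h_t-\theta$, expanding $y_{t+1}^2$ gives
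\[
(h_t-u_t)^2-(\theta-u_t)^2=\frac{y_t^2-y_{t+1}^2}{\tau}+\Big(\frac{2d_ty_t}{\tau}-y_t^2\Big)+O(\tau).
\]
The first term telescopes. Over an epoch, $\sum|d_t|\lesssim\tau\rho L$, and $y_t$ varies by $O(\tau L)=O(\rho)$. If $y$ is the least value of $|y_t|$ in the epoch, the terms in parentheses sum to at most $C\rho L(y+\rho)-Ly^2\lesssim\rho^2L$. The regret is therefore $O(\rho^2+\tau)=O(\tau)$. Take $\tau$ to be a suitable constant multiple of $K^{-4/5}$.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:E}]
(1) For $m\in\Gamma_2$ and $|t|\le2L$, equation~\eqref{e:binom} gives
\[
M^t\tau^{s+1}A^sm_s=\sum_{i<k-s}\tau^{s+i+1}A^{s+i}\binom tim_s+O\big((\tau L)^{k+1}\big).
\]
The vector $\binom tim_s$ is integral and has norm $O(L^{s+i+1})$. The remainder is $O(\delta)$ by~\eqref{e:scales}. Since also $\|M^t\|=O(1)$, the claim follows.

(2) Let $m,m'\in\Gamma_1$ first differ at index $s$. That index contributes a vector of norm $\gtrsim\tau^{s+1}$ to $\Phi(m)-\Phi(m')$. Later indices exist only if $s+2\le k$, and then their contribution is
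\[
O\big((\tau L)^{s+2}\big)=O(\tau^{s+1}\cdot\tau L^k).
\]
By~\eqref{e:scales}, $\tau L^k\le\tau^{1/(k+1)}$ is small. Hence the points $\Phi(m)$, $m\in\Gamma_1$, have mutual distances $\gtrsim\tau^k\ge\delta$. So $E_1$ contains $\#\Gamma_1$ disjoint balls of radius $\gtrsim\delta$.

(3) By~\eqref{e:first}, the matrix $M^t-I$ has determinant of modulus $\gtrsim(\tau|t|)^n$, and it maps $3\Omega$ into a ball of radius $O(\tau|t|)$ about the origin. By~\eqref{e:scales}, a point $\Phi(m)+e$ of $E_{C_1}$ equals $\tau m_0+O(\tau)$. If it lies in that ball, then $|m_0|\lesssim|t|$. The volume in question is therefore at most a constant times
\[
(\tau|t|)^{-n}\,|t|^n\,\delta^n\prod_{s=2}^kL^{sn}=\Big(\frac{\delta}{\tau^k}\prod_{s=2}^k\tau L^s\Big)^n.
\]
For $k=1$ this is $(\rho L)^n\le1/L$, by the definition of $L$. For $k\ge2$, \eqref{e:scales} gives $\delta\le\tau^k$ and $\tau L^s\le1/L$ for every $s\le k$.
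\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:calm}]
Let $T_1\ge1/\tau$ be a multiple of four. For every input sequence, Lemma~\ref{l:budget} gives
\[
\sum_{t<T_1}\Delta_t\le C_2\rho+C_2\tau\rho T_1\le2C_2\tau\rho T_1.
\]
Take the largest time $T\le T_1$ that is not calm, together with a time $s<T$ at which the defining inequality fails. Repeat among the times up to $s$, and so on. The resulting intervals $(s,T]$ are disjoint and cover all times in $\{1,\dots,T_1\}$ that are not calm. By the displayed bound, their total length is at most $T_1/4$.

Thus at least $T_1/2$ of the times in $(T_1/4,T_1]$ are calm, for every input sequence. Taking expectations shows that one of these times is calm with probability at least $1/2$. Since $T_1$ can be arbitrarily large, the lemma follows.
\end{proof}

\end{document}
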